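# Nested Polar Codes Characterize Less Noisy Channels, but Only for Binary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a discrete memoryless channel $\mathsf W$ is less noisy than $\mathsf V$, then for every input distribution the low-entropy set of the polar code for $\mathsf V$ lies inside that for $\mathsf W$. We ask whether the converse holds. For binary inputs it does, even if the inclusion is required only up to $o(n)$ indices and on a dense set of input distributions. No interval of input distributions can be left out. For every larger input alphabet the converse fails, even if the inclusion is required for all linear transforms. The binary argument has two further consequences. First, inequivalent binary-input symmetric channels of equal capacity never have essentially the same low-entropy set at the uniform input. Second, the universality theorem for more capable channels stated by Sutter and Renes is false: some pairs satisfy its hypotheses and violate its conclusion at every non-deterministic input distribution.

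---

A polar code is specified by a set of indices, which depends on the channel and on the input distribution. When the set for a discrete memoryless channel (DMC) $\mathsf V$ is contained in the set for $\mathsf W$, the code designed for $\mathsf V$ also works over $\mathsf W$, with a successive cancellation decoder that knows the channel. Such inclusions underlie the simplest polar schemes for compound, wiretap and broadcast channels.

Sutter and Renes [1] gave two sufficient conditions. If $\mathsf W$ is less noisy than $\mathsf V$, the inclusion holds for every input distribution [1, Theorem 10]. If $\mathsf W$ is only more capable, they state that it holds up to $o(n)$ indices at an input distribution maximizing $I(X;Y)-I(X;Z)$ [1, Theorem 7 and Corollary 9].

In this article we ask whether the first implication can be reversed. At a single input distribution it cannot. For uniform inputs, a polar code for an erasure channel with erasure probability $\beta<1$ works on any noisy binary symmetric channel (BSC) with Bhattacharyya parameter at most $\beta$ [2], although the BSC is not even more capable. The conclusion of [1, Theorem 10], however, concerns all input distributions at once. *Does this stronger form of universality force $\mathsf W$ to be less noisy than $\mathsf V$?*

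We show that the answer is yes for binary inputs (Theorem 6) and no for every larger alphabet (Theorem 11). The binary proof rests on a necessary condition for the inclusion at one input distribution. That condition also shows that a binary-input symmetric channel is determined up to equivalence by its polar code (Corollary 7), and it yields counterexamples to the more capable statement of [1] (Proposition 9 and Theorem 10).

*Previous work.*— Şaşoğlu and Wang [3, Appendix A] independently proved that polarization preserves the less noisy order. Working with uniform inputs, they raised the problem of finding the weakest relations with this property. Alsan [4] gave another sufficient condition for uniform inputs. Hassani, Korada and Urbanke [5] showed that the erasure channel and the BSC of capacity $\frac12$ have no common capacity-achieving polar code under successive cancellation. Corollary 7 extends this to all inequivalent symmetric pairs of equal capacity.

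The closest work is that of Renes, Sutter and Hassani [6], who give separate sufficient conditions for alignment and non-alignment of symmetric channels. They also restate the more capable claim [6, Proposition 2.3]. We know of no earlier converse to the less noisy theorem and no earlier counterexample to that claim. We borrow the counting argument of [5, 6], the concavity and $\chi^2$ criteria for the less noisy order [7, 8], the moment expansion of the entropy used for LDPC codes (see [9]), and the symmetrization of a source (see [10]).

*Structure.*— Section I collects the tools. Section II proves the converse for binary inputs and shows that its hypothesis is sharp. Section III treats more capable channels, and Section IV treats larger alphabets.

## I. Preliminaries

All alphabets are finite, entropies are in bits, $[n]=\{1,\dots,n\}$ and $\bar p=1-p$. For sequences of subsets of $[n]$, $\mathcal A\mathrel{\dot\subseteq}\mathcal B$ means $|\mathcal A\setminus\mathcal B|=o(n)$. A channel is *positive* if all its transition probabilities are positive. A *mixture* of channels selects one of them at random, independently of the input, and appends the selection to the output. The outputs of $\mathsf W$ and $\mathsf V$ are called $Y$ and $Z$.

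Let $S=(X,Y)$ be a source with $X$ binary, and put $H(S)=H(X|Y)$. For $n=2^k$ independent copies define
$$U^n=\begin{pmatrix}1&1\\0&1\end{pmatrix}^{\otimes k}X^n,\qquad \mathcal D^n_\epsilon(S)=\{i\in[n]:H(U_i|U^{i-1},Y^n)\le\epsilon\}.$$
In asymptotic statements $\epsilon$ may depend on $n$, subject to $2^{-n^\beta}\le\epsilon\le\epsilon_0$ for large $n$, with constants $\beta<\frac12$ and $\epsilon_0<1$. The polarization theorem [2, 11, 12] then states that
$$|\mathcal D^n_\epsilon(S)|=n(1-H(S))+o(n).\tag{1}$$

Two copies of $S$ give the sources
$$S^-=\big(X_1+X_2,\,(Y_1,Y_2)\big),\qquad S^+=\big(X_2,\,(X_1+X_2,Y_1,Y_2)\big).$$
Iterating defines $S^w$ for each word $w\in\{-,+\}^k$. The entropy $H(U_i|U^{i-1},Y^n)$ equals $H(S^w)$, where $w$ is the binary expansion of $i-1$.

**Definition 1.** A source $S$ *dominates* $S'$ if $H(S^w)\le H(S'^w)$ for every word $w$, including the empty word. A channel $\mathsf W$ *dominates $\mathsf V$ at $P_X$* if $(X,Y)$ dominates $(X,Z)$. A binary distribution $P_X$ is identified with $p=P_X(1)$.

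**Proposition 1** (cf. [5], [6, Theorem 3.4]). *If $S$ dominates $S'$, then $\mathcal D^n_\epsilon(S')\subseteq\mathcal D^n_\epsilon(S)$ for all $n$ and $\epsilon$. Otherwise there is $\delta>0$ such that $|\mathcal D^n_\epsilon(S')\setminus\mathcal D^n_\epsilon(S)|\ge\delta n$ for all large $n$.*

*Proof.* The first claim is immediate. Suppose $H(S^w)>H(S'^w)$ for a word $w$ of length $l$, and consider the $n2^{-l}$ indices whose words begin with $w$. Apply (1) to $S^w$ and $S'^w$, with a slightly larger $\beta$. Among these indices, $\mathcal D^n_\epsilon(S')$ has $n2^{-l}(H(S^w)-H(S'^w))+o(n)$ more elements than $\mathcal D^n_\epsilon(S)$. ∎

**Definition 2.** $\mathsf W$ is *more capable* than $\mathsf V$, written $\mathsf W\gg\mathsf V$, if $I(X;Y)\ge I(X;Z)$ for every $P_X$. It is *less noisy*, written $\mathsf W\succeq\mathsf V$, if $I(A;Y)\ge I(A;Z)$ for every Markov chain $A-X-(Y,Z)$.

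For any input alphabet, a positive distribution $P$ and a vector $v$ with $\sum_xv_x=0$, the Fisher information of the output is
$$J_{\mathsf W}(P)[v]=\sum_y\frac{\big(\sum_xv_x\mathsf W(y|x)\big)^2}{\sum_xP_x\mathsf W(y|x)}.$$
The second derivative of $I(X;Y)$ at $P$ in direction $v$ is $-J_{\mathsf W}(P)[v]/\ln2$. The form $J_{\mathsf W}$ is affine under mixtures, and for positive channels it is continuous on the closed simplex. Every $v$ can be written as $v_x=P_x(f(x)-\mathbb E_Pf)$ for a real function $f$, and then
$$J_{\mathsf W}(P)[v]=\operatorname{Var}\big(\mathbb E[f(X)|Y]\big).\tag{2}$$
For binary inputs we write $J_{\mathsf W}(p)$ for the value at $v=(-1,1)$.

**Proposition 2** ([7]). *$\mathsf W\succeq\mathsf V$ if and only if $I(X;Y)-I(X;Z)$ is concave in $P_X$. Equivalently, $J_{\mathsf W}(P)[v]\ge J_{\mathsf V}(P)[v]$ for all positive $P$ and all zero-sum $v$.*

**Proposition 3** ([1, 3]). *Let $\mathsf W_j\succeq\mathsf V_j$ for $j\in[n]$, and let $Y^n$ and $Z^n$ be the outputs of the two product channels. If $(A,B)-X^n-(Y^n,Z^n)$ is a Markov chain, then $H(A|B,Y^n)\le H(A|B,Z^n)$. In particular, $\mathsf W\succeq\mathsf V$ implies domination at every $P_X$.*

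*Proof.* Replace $Y_j$ by $Z_j$ one index at a time. Conditioned on $B$ and the other outputs, $A-X_j-(Y_j,Z_j)$ is a Markov chain with the same channels. Hence no replacement decreases the conditional entropy. ∎

Suppose the input alphabet is an abelian group. The *symmetrized channel* $\widetilde{\mathsf W}_P$ maps an input $C$ to $(C-X,Y)$, where $X\sim P$ and its output $Y$ are drawn independently of $C$. If $C^n$ is uniform, then $C^n-X^n$ is independent of $(X^n,Y^n)$. For homomorphisms $A$ and $B$ this gives
$$H\big(A(C^n)\,\big|\,B(C^n),\,C^n-X^n,\,Y^n\big)=H\big(A(X^n)\,\big|\,B(X^n),\,Y^n\big).\tag{3}$$

Two of our constructions use the fact that $J_{\mathsf W}-J_{\mathsf V}$ can approximate any Hessian, up to scale.

**Proposition 4.** *Let $\varphi$ be a $C^2$ function on the affine hull of the simplex of input distributions, and let $\gamma>0$. There are positive channels $\mathsf W_0,\mathsf V_0$ and a constant $c>0$ such that*
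$$\big|\,c\,(J_{\mathsf W_0}-J_{\mathsf V_0})(P)[v]-\nabla^2\varphi(P)[v]\,\big|\le\gamma\|v\|_2^2$$
*for all distributions $P$ and all zero-sum $v$.*

*Proof.* Let $\mathcal L$ be the linear span of the forms $J_{\mathsf W}$ of positive channels, viewed as continuous functions of $(P,v)$ with $\|v\|_2=1$. Every element of $\mathcal L$ equals $c(J_{\mathsf W_0}-J_{\mathsf V_0})$ for suitable $c,\mathsf W_0,\mathsf V_0$. Indeed, collect its positive and its negative terms into two mixtures, and give any remaining weight to the channel with one output, for which $J=0$. It therefore suffices to show that $\nabla^2\varphi$ lies in the uniform closure $\overline{\mathcal L}$.

Fix a real vector $h$, a small $\tau\ne0$ and a small $s>0$. The binary-output channel $\mathsf W(1|x)=s(1+\tau h_x)$ satisfies
$$\frac{J_{\mathsf W}(P)[v]}{s\tau^2}\longrightarrow\frac{(h\cdot v)^2}{1+\tau\,h\cdot P}\qquad(s\to0)$$
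uniformly. The limit is a uniformly convergent power series in $\tau$ with values in $\overline{\mathcal L}$, so its coefficients lie in $\overline{\mathcal L}$. Up to nonzero constants, they are the Hessians of $(h\cdot P)^{k+2}$ for $k\ge0$. Powers of linear forms span the polynomials, and polynomials approximate $\varphi$ in the $C^2$ norm on the simplex. ∎

## II. Universality Implies Less Noisy for Binary Inputs

For a binary source $S$ define
$$T=\big(\mathbb E[(-1)^X|Y]\big)^2\in[0,1],\qquad m_j(S)=\mathbb E\,T^j.$$
If $S$ arises from $\mathsf W$ with input distribution $p\in(0,1)$, then (2) with $f(x)=(-1)^x$ gives
$$m_1(S)=(1-2p)^2+4p^2\bar p^{\,2}J_{\mathsf W}(p).\tag{4}$$

**Proposition 5.** *Suppose $S$ dominates $S'$. Then either all their moments agree, or $m_j(S)>m_j(S')$ at the first index where they differ. In particular, $m_1(S)\ge m_1(S')$.*

*Proof.* The Taylor series of the binary entropy gives
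$$1-H(S)=\sum_{i\ge1}c_i\,m_i(S),\qquad c_i=\frac1{2i(2i-1)\ln2},\qquad\sum_ic_i=1.$$
Let $w$ consist of $k$ minus signs, and let $N=2^k$. The variable $T$ of $S^w$ is a product of $N$ independent copies of that of $S$, so $m_i(S^w)=m_i(S)^N$.

Suppose the moments first differ at $j$, and $m_j(S)<m_j(S')$. Since $m_i(S)\le m_j(S)$ for $i\ge j$,
$$H(S^w)-H(S'^w)=\sum_{i\ge j}c_i\big(m_i(S')^N-m_i(S)^N\big)\ge c_j\,m_j(S')^N-m_j(S)^N.$$
This is positive for large $N$, which contradicts domination. ∎

We can now answer our question for binary inputs.

**Theorem 6.** *For binary-input DMCs $\mathsf W$ and $\mathsf V$, with sources $S=(X,Y)$ and $S'=(X,Z)$, the following are equivalent.*

*(a) $\mathsf W\succeq\mathsf V$.*

*(b) $\mathcal D^n_\epsilon(S')\subseteq\mathcal D^n_\epsilon(S)$ for all input distributions, all $n=2^k$ and all $\epsilon\in(0,1)$.*

*(c) $\mathcal D^n_\epsilon(S')\mathrel{\dot\subseteq}\mathcal D^n_\epsilon(S)$ for a dense set of input distributions.*

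*Proof.* By Proposition 3, (a) implies (b), which clearly implies (c). Assume (c). By Proposition 1, $\mathsf W$ dominates $\mathsf V$ at a dense set of $p$. Proposition 5 and (4) give $J_{\mathsf W}(p)\ge J_{\mathsf V}(p)$ on that set, and by continuity on all of $(0,1)$. Proposition 2 yields (a). ∎

The higher moments show that a symmetric channel can be recovered from its polar code. We call two channels *equivalent* if each is a degraded version of the other.

**Corollary 7.** *Let $\mathsf W$ and $\mathsf V$ be inequivalent binary-input symmetric DMCs of the same capacity $C$. For the uniform input distribution,*
$$\limsup_{n\to\infty}\tfrac1n\,|\mathcal D^n_\epsilon(S)\cap\mathcal D^n_\epsilon(S')|<C.$$

*Proof.* A symmetric channel is equivalent to a mixture of BSCs, and the law of $T$ specifies this mixture. The two laws therefore differ. They are supported in $[0,1]$, so their moments differ as well. By Proposition 5, one of the sources does not dominate the other. Both sets have size $Cn+o(n)$, and Proposition 1 finishes the proof. ∎

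For constant $\epsilon$, Theorem 6 and Corollary 7 hold for every polarizing binary kernel. Let $U^n=K^{\otimes k}X^n$, where $K$ is invertible and no permutation of its columns makes it lower triangular. This is the condition for polarization of symmetric channels [13], and (3) transfers polarization to sources. So Proposition 1 remains valid. Now take the first row of $K$ that has $b\ge2$ ones in columns not used by earlier rows. By invertibility, every row before it introduces exactly one new column, and such a row exists because $K$ cannot be made triangular. The corresponding synthetic source is a sum of $b$ fresh inputs plus known bits. The proof of Proposition 5 then applies with $N=b^k$.

We return to the standard kernel and show that density is needed in (c). The polar codes may miss a failure of the less noisy order at all input distributions outside an arbitrarily short interval.

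**Theorem 8.** *Let $\mathcal I\subset(0,1)$ be a nonempty open interval. Let $\mathsf W$ be a positive binary-input channel whose likelihood ratio $\lambda(y)=\mathsf W(y|1)/\mathsf W(y|0)$ takes at least three values. There is a binary-output channel $\mathsf V$ such that $\mathsf W\not\succeq\mathsf V$, although $\mathsf W$ dominates $\mathsf V$ at every $p\notin\mathcal I$.*

*Proof.* Fix $p_0\in\mathcal I$. We first construct $\mathsf V_0$ with $J_{\mathsf V_0}\le J_{\mathsf W}$ on $[0,1]$ and equality only at $p_0$. The statistic
$$\phi(y)=p_0+\frac1{J_{\mathsf W}(p_0)}\cdot\frac{\lambda(y)-1}{\bar p_0+p_0\lambda(y)}$$
has mean $s$ under the input distribution $s$. Its variance is therefore a quadratic in $s$ with leading coefficient $-1$. Being positive on $[0,1]$, it equals $(s-z_0)(z_1-s)$ with $z_0<0$ and $z_1>1$. Define $\mathsf V_0(1|x)=(x-z_0)/(z_1-z_0)$. The Cramér–Rao inequality gives
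$$J_{\mathsf W}(s)\ge\frac1{(s-z_0)(z_1-s)}=J_{\mathsf V_0}(s).$$
Equality holds exactly when $\phi-s$ is proportional to $(\lambda-1)/(\bar s+s\lambda)$. Two Möbius functions that agree at three points have the same pole, so this happens only at $s=p_0$.

Next we show that one polarization step makes the inequality strict. Consider three binary-input channels, each of which forms a pair $(X_1,X_2)$ and sends it through two copies of $\mathsf W$.

- For $u\in\{0,1\}$, the channel $\mathsf W^{(u)}$ maps the input $x$ to $(x+u,x)$.
- The channel $\mathsf W^-_p$ maps the input $1$ to $(0,1)$ or $(1,0)$ with equal probability. It maps $0$ to $(1,1)$ with probability $a=p^2/(p^2+\bar p^{\,2})$, and to $(0,0)$ otherwise.

Give one of these channels the input distribution $s\in[0,1]$. Put $\rho_y=\Pr[X_1=1|Y_2=y]$, and let $\dot\rho_y$ be its derivative in $s$. By the chain rule for Fisher information, replacing the first copy of $\mathsf W$ by $\mathsf V_0$ lowers $J(s)$ by
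$$\sum_y\Pr[Y_2=y]\;\dot\rho_y^{\,2}\;(J_{\mathsf W}-J_{\mathsf V_0})(\rho_y).\tag{5}$$
Replacing the second copy lowers it by a further nonnegative term of the same form. We claim that (5) is positive whenever $p\ne p_0$.

For $\mathsf W^{(u)}$, the number $\rho_y$ is $s\lambda/(\bar s+s\lambda)$ or its complement. Thus $\dot\rho_y\ne0$, and $\rho_y$ cannot equal $p_0$ for two different values of $\lambda$. So (5) is positive.

For $\mathsf W^-_p$ we have $\rho_y=\alpha_1/(\alpha_0+\alpha_1)$, where
$$\alpha_1=\frac s2+\bar sa\lambda,\qquad\alpha_0=\bar s\bar a+\frac{s\lambda}2,\qquad\dot\rho_y=\frac{\bar a-a\lambda^2}{2(\alpha_0+\alpha_1)^2}.$$
The derivative vanishes for at most one $\lambda>0$. If (5) is zero, then $\bar p_0\alpha_1=p_0\alpha_0$ for two values of $\lambda$. Both sides are affine in $\lambda$, so
$$\bar p_0\,s/2=p_0\,\bar s\bar a,\qquad\bar p_0\,\bar sa=p_0\,s/2.$$
These equations exclude $s\in\{0,1\}$ and give $a/\bar a=p_0^2/\bar p_0^{\,2}$, that is, $p=p_0$. This proves the claim.

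The three strict inequalities hold on the compact set of $(s,p)\in[0,1]^2$ with $p\notin\mathcal I$, and all channels involved are positive. They therefore persist if $z_0$ is increased slightly. Let $\mathsf V$ be the resulting channel. Then $J_{\mathsf V}(p_0)>J_{\mathsf W}(p_0)$, so $\mathsf W\not\succeq\mathsf V$. On the other hand, $\mathsf W^{(u)}\succeq\mathsf V^{(u)}$ and $\mathsf W_p^-\succeq\mathsf V_p^-$ for all $p\notin\mathcal I$.

Fix such a $p$. The channel underlying $S^-$ is $\mathsf W^-_p$. The channel underlying $S^+$ outputs $U_1=X_1+X_2$ and then acts as $\mathsf W^{(U_1)}$. Conditioning on $U_1$ shows that it too is less noisy than its counterpart. By Proposition 3, $S^-$ dominates $S'^-$ and $S^+$ dominates $S'^+$. The identity $2H(S)=H(S^-)+H(S^+)$ covers the empty word. ∎

## III. Non-universality for More Capable Channels

The statement of [1, Theorem 7 and Corollary 9] is that $\mathcal D^n_\epsilon(S')\mathrel{\dot\subseteq}\mathcal D^n_\epsilon(S)$ whenever $\mathsf W\gg\mathsf V$ and $P_X$ maximizes $I(X;Y)-I(X;Z)$. We disprove it by applying Proposition 5 after one polarization step.

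The hypotheses are easy to check for positive symmetric channels. Suppose that
$$\int_{1/2}^p(J_{\mathsf W}-J_{\mathsf V})(s)\,ds>0\qquad\text{for all }p\in(\tfrac12,1].\tag{6}$$
The difference $I(X;Y)-I(X;Z)$ is symmetric about $p=\frac12$ and vanishes at $p=1$. By (6) it is strictly decreasing on $[\frac12,1]$. Hence $\mathsf W\gg\mathsf V$, and the uniform distribution is the unique maximizer.

To test the conclusion, put $e(p)=4p^2\bar p^{\,2}(J_{\mathsf W}-J_{\mathsf V})(p)$ and $U_1=X_1+X_2$. At any input distribution,
$$m_1(S^+)-m_1(S'^+)=\mathbb E\,e(\rho)+\mathbb E\,e(\rho'),\tag{7}$$
where $\rho=\Pr[X_2=1|U_1,Y_1]$ and $\rho'=\Pr[X_1=1|U_1,Z_2]$. To see this, note that given $U_1$ the variable $T$ is the same for $X_1$ as for $X_2$. Replace $Y_2$ by $Z_2$ and then $Y_1$ by $Z_1$, each time applying (4) conditionally on the other observations. If (7) is negative, then $S^+$ does not dominate $S'^+$, and so $S$ does not dominate $S'$.

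**Proposition 9.** *Let $\mathsf W$ be the mixture, with weights $\frac{35}{143}$ and $\frac{108}{143}$, of the channels $\mathrm{BSC}(\alpha)$ with $(1-2\alpha)^2=\frac13$ and $\frac15$. Let $\mathsf V$ be $\mathrm{BSC}(\frac14)$ followed by an erasure with probability $\frac{10}{143}$. Then $\mathsf W\gg\mathsf V$, and the uniform distribution is the unique maximizer of $I(X;Y)-I(X;Z)$. At this distribution, $|\mathcal D^n_\epsilon(S')\setminus\mathcal D^n_\epsilon(S)|=\Omega(n)$.*

*Proof.* Put $b=2p-1$ and $t=b^2$. A BSC with $(1-2\alpha)^2=1/r$ has $J(p)=4/(r-t)$. Thus $J_{\mathsf W}-J_{\mathsf V}=\frac4{143}\,g(t)$, where
$$g(t)=\frac{35}{3-t}+\frac{108}{5-t}-\frac{133}{4-t}=\frac{(1-2t)(1-5t)}{(3-t)(4-t)(5-t)}.$$
On $0\le b\le1/\sqrt5$ the denominator is at most $60$, and the numerator integrates to $46/(75\sqrt5)>0.27$. So the integral of $g(b^2)$ over this range exceeds $0.0045$. For $b\ge0$ the integrand is negative only on $(1/\sqrt5,1/\sqrt2)$, an interval shorter than $0.26$. There the numerator is at least $-9/40$ and the denominator exceeds $39$, so the loss is below $0.0015$. This proves (6).

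At the uniform input, $(1-2\rho)^2$ equals $\frac13$ or $\frac15$ with probabilities $\frac{35}{143}$ and $\frac{108}{143}$. Likewise $(1-2\rho')^2$ equals $\frac14$ or $0$ with probabilities $\frac{133}{143}$ and $\frac{10}{143}$. Since $e=(1-t)^2g(t)/143$, formula (7) gives
$$m_1(S^+)-m_1(S'^+)=\frac1{143^2}\Big(-\frac5{66}+0-\frac{21}{110}+\frac16\Big)=-\frac1{10\cdot143^2}<0.$$
Proposition 1 completes the proof. ∎

One might hope to repair the statement by selecting the input distribution differently. The next theorem rules this out. The reason is that the event $U_1=1$ makes $X_2$ uniform, whatever the input distribution was.

**Theorem 10.** *There are binary-input symmetric DMCs $\mathsf W\gg\mathsf V$, for which the uniform distribution uniquely maximizes $I(X;Y)-I(X;Z)$, such that $|\mathcal D^n_\epsilon(S')\setminus\mathcal D^n_\epsilon(S)|=\Omega(n)$ at every input distribution $p\in(0,1)$.*

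*Proof.* Choose a continuous function $j_0:[0,1]\to[-16,1]$, symmetric about $\frac12$, with $j_0(\frac14)=-16$. Let it equal $1$ outside the two intervals of length $\frac1{200}$ centered at $\frac14$ and $\frac34$. Proposition 4 gives positive channels for which $j=c(J_{\mathsf W_0}-J_{\mathsf V_0})$ satisfies $|j-j_0|\le\frac12$. Mix each of them equally with its copy with exchanged inputs. This makes both channels symmetric and preserves the bound.

Let $\mathsf W$ be the equal mixture of $\mathsf W_0$ and $\mathrm{BSC}(\frac14)$, and let $\mathsf V$ be the equal mixture of $\mathsf V_0$ and $\mathrm{BSC}(\frac14)$. Then $J_{\mathsf W}-J_{\mathsf V}=j/(2c)$. Starting from $\frac12$, the integral of $j$ gains more than $0.12$ before it reaches the interval around $\frac34$, and it loses less than $0.09$ there. Hence (6) holds.

Fix $p\in(0,1)$. With probability $p\bar p$, we have $U_1=1$ and the first channel use selects the BSC. In this event $\rho\in\{\frac14,\frac34\}$, so $\rho^2\bar\rho^{\,2}j(\rho)\le-\frac{135}{256}$. In all cases $j\le2$ and $\rho\bar\rho\le\frac14$, so $\rho^2\bar\rho^{\,2}j(\rho)\le\frac12\rho\bar\rho$. Since $\mathbb E\rho=p$, concavity gives $\mathbb E[\rho\bar\rho]\le p\bar p$. Therefore
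$$\mathbb E\big[\rho^2\bar\rho^{\,2}j(\rho)\big]\le p\bar p\Big(\frac12-\frac{135}{256}\Big)<0.$$
The same bound holds for $\rho'$. So (7) is negative, and Proposition 1 applies. ∎

The gap in the proof of [1, Theorem 7] lies in its last step. For $\mathcal A=[n]\setminus\mathcal D^n_\epsilon(S)$, that proof arrives at $H\big((U_i)_{i\in\mathcal A}\,|\,Z^n\big)=|\mathcal A|-o(n)$. By the chain rule, most $U_i$ with $i\in\mathcal A$ are then nearly uniform given $Z^n$ and the earlier bits *in $\mathcal A$*. The set $\mathcal D^n_\epsilon(S')$, however, is defined by conditioning on *all* earlier bits. The extra bits can be decoded by an observer of $Y^n$, but they may be informative to an observer of $Z^n$.

## IV. Universality Without Less Noisy for Larger Alphabets

With three or more input letters the converse fails, and no choice of linear kernel or decoding order restores it.

**Theorem 11.** *Let $q=|\mathcal X|\ge3$. There are DMCs $\mathsf W\not\succeq\mathsf V$ with input alphabet $\mathcal X$ such that*
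$$H\big(A(X^n)\,\big|\,B(X^n),Y^n\big)\le H\big(A(X^n)\,\big|\,B(X^n),Z^n\big)\tag{8}$$
*for every abelian group structure on $\mathcal X$, every $n$, all independent inputs $X_1,\dots,X_n$, and all homomorphisms $A,B$ defined on $\mathcal X^n$.*

The idea is to violate Proposition 2 slightly, and only near one distribution and one direction. A linear transform sees this violation only in a sum over all translates, where another translate outweighs it.

*Proof.* *Step 1: a convex function with one flat direction.* Let $P_0$ be uniform, and let $f_0$ be a bijection from $\mathcal X$ to $\{2,4,\dots,2^q\}$. Let $v_0$ be the unit vector in the direction of $f_0-\mathbb E_{P_0}f_0$.

The nonconstant functions on $\mathcal X$, modulo the maps $f\mapsto af+b$ with $a\ne0$, form a compact projective space. No nontrivial permutation of $\mathcal X$ fixes the class $[f_0]$, because for $q\ge3$ the set $\{2,4,\dots,2^q\}$ has no reflection symmetry. So $[f_0]$ has an open neighborhood $\mathcal O$ that is disjoint from its images under all nontrivial permutations. Shrink $\mathcal O$ so that each of its classes has a representative with $\|f-f_0\|_\infty\le\frac14$. Call a pair $(P,f)$ *critical* if $\max_xP_x<2\min_xP_x$ and $[f]\in\mathcal O$.

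Put $D(P)=\sum_xP_x\ln(qP_x)$, and choose $d>0$ so that $\{D\le d\}$ lies in the interior of the simplex. Let $\chi$ be smooth and convex, with $\chi'(0)=0$, $\chi'>0$ on $(0,\infty)$ and $\chi'=1$ on $[d,\infty)$. Define
$$F(P)=\chi(D(P))+\tfrac12\big(\|P\|_2^2-(v_0\cdot P)^2\big).$$
For positive $P$, nonconstant $f$ and $v_x=P_x(f(x)-\mathbb E_Pf)$, we have
$$\nabla^2D(P)[v]=\sum_x\frac{v_x^2}{P_x}=\operatorname{Var}_Pf\ge\|v\|_2^2$$
and
$$\nabla^2F(P)[v]=\chi'(D)\operatorname{Var}_Pf+\chi''(D)(\nabla D\cdot v)^2+\|v\|_2^2-(v_0\cdot v)^2.$$
The ratio $\nabla^2F(P)[v]/\operatorname{Var}_Pf$ is thus a continuous nonnegative function of $(P,[f])$. It vanishes exactly at $(P_0,[f_0])$, and it is at least $1$ where $D\ge d$. By compactness, it is at least some $\kappa>0$ on all noncritical pairs.

*Step 2: the channels.* Fix $\gamma>0$ with $\gamma(3+6q4^q)<\kappa$. The function $\chi(D)-D$ is constant near the boundary of the simplex, so $\varphi=F-D-\gamma\|P\|_2^2$ extends smoothly to the affine hull. Apply Proposition 4 to $\varphi$ with accuracy $\gamma$.

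Let $\mathsf W$ be the mixture of $\mathsf W_0$ and the noiseless channel, with weights in the ratio $c:1$. Let $\mathsf V$ be the mixture of $\mathsf V_0$ and the channel with one output, with the same weights. The noiseless channel has $J=\nabla^2D$, so $\Delta=(1+c)(J_{\mathsf W}-J_{\mathsf V})$ satisfies
$$\nabla^2F(P)[v]-3\gamma\operatorname{Var}_Pf\;\le\;\Delta(P)[v]\;\le\;\nabla^2F(P)[v]-\gamma\|v\|_2^2.\tag{9}$$
In particular $\Delta(P_0)[v_0]<0$, and hence $\mathsf W\not\succeq\mathsf V$.

*Step 3: the symmetrized channels.* Fix a group structure and a positive distribution $P$. We show that $\widetilde{\mathsf W}_P\succeq\widetilde{\mathsf V}_P$.

Let their input $C$ have a positive distribution $Q$, and let $f$ be nonconstant. For $s\in\mathcal X$ put
$$r^s_x=\Pr[C-X=s,\,X=x]=P_xQ_{x+s},\qquad f^s(x)=f(x+s).$$
Let $P^s=r^s/\|r^s\|_1$, and let $v^s$ be the vector associated with $(P^s,f^s)$. Conditioning on $C-X$ in (2) shows that the two Fisher informations at $(Q,f)$ differ by $\Sigma/(1+c)$, where
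$$\Sigma=\sum_s\|r^s\|_1\,\Delta(P^s)[v^s].$$
By Proposition 2 it suffices to prove $\Sigma\ge0$. Define
$$E_s=\|r^s\|_1\operatorname{Var}_{P^s}f^s=\min_b\sum_xr^s_x\big(f^s(x)-b\big)^2.$$
By (9), the term of $\Sigma$ with index $s$ is at least $-3\gamma E_s$. If $(P^s,f^s)$ is noncritical, it is at least $(\kappa-3\gamma)E_s\ge0$. The choice of $\mathcal O$ allows at most one critical index, and if there is none we are done.

Otherwise translate $Q$ and $f$ so that the critical index is $0$. Rescaling all $r^s$ by a common factor, or replacing $f$ by $af+b$, multiplies $\Sigma$ by a positive number. We may thus assume $1\le r^0_x\le2$ for all $x$ and $\|f-f_0\|_\infty\le\frac14$. Then $E_0\le2q4^q$.

Take any $s\ne0$. Among the $q\ge3$ ratios $Q_{x+s}/Q_x$, either two are at least $1$ or two are at most $1$. In the second case replace $s$ by $-s$, which inverts the ratios. Now $r^s_x=r^0_x\,Q_{x+s}/Q_x\ge1$ at two letters $x$. The values of $f^s$ at these letters differ by at least $\frac32$, so $E_s\ge\frac12(\frac32)^2>1$. Consequently
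$$\Sigma\ge\kappa-3\gamma-6\gamma q4^q>0.$$

*Step 4: conclusion.* If each $X_j$ has a positive distribution, apply Proposition 3 to the corresponding symmetrized channels with uniform input $C^n$. By (3) this gives (8). The general case follows by continuity of entropy. ∎

Taking $A(X^n)=U_i$ and $B(X^n)=U^{i-1}$ shows that the low-entropy sets of this pair are nested, for every invertible linear transform, every input distribution, every blocklength and every threshold.

Part of the converse does survive. For prime $q$, read the standard transform over $\mathbb F_q$ and keep Definition 1. Polarization holds in this setting [14], so for constant $\epsilon$ domination is again equivalent to essential inclusion of the low-entropy sets.

**Proposition 12.** *Let $q$ be prime, and suppose that $\mathsf W$ dominates $\mathsf V$ at every input distribution. Then $\mathsf W\gg\mathsf V$, and $\mathsf W$ is less noisy than $\mathsf V$ on every two-letter subset of the inputs. For prime $q\ge3$, domination at every input distribution lies strictly between the less noisy and the more capable order.*

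*Proof.* The empty word gives $\mathsf W\gg\mathsf V$. Let $\omega=e^{2\pi i/q}$ and $\mu_k=\mathbb E\,|\mathbb E[\omega^{kX}|Y]|^2$. Relative entropy from the uniform distribution is within factors depending only on $q$ of the squared Euclidean distance. Since $U_1=X_1+\dots+X_n$, Parseval's identity shows that $\log q-H(U_1|Y^n)$ is within such factors of $\sum_{k\ne0}\mu_k^n$. Taking $n$th roots, we find that $\max_{k\ne0}\mu_k$ is at least as large for $\mathsf W$ as for $\mathsf V$.

If $X$ is supported on two letters, this maximum equals $1-(1-m_1)\sin^2(\pi/q)$, where $m_1$ is computed for $X$ as a binary variable. By (4) and Proposition 2, the restriction of $\mathsf W$ to these letters is less noisy than that of $\mathsf V$.

Proposition 3 and Theorem 11 show that the relation is strictly weaker than less noisy. To see that it is strictly stronger than more capable, take the pair of Proposition 9 and add $q-2$ inputs that behave like the input $1$. This preserves $\mathsf W\gg\mathsf V$, but the restriction of $\mathsf W$ to $\{0,1\}$ is not less noisy than that of $\mathsf V$. ∎

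## V. Discussion

For binary inputs, the less noisy order is exactly the relation under which the low-entropy sets are nested for all input distributions. No weaker hypothesis can give the conclusion of [1, Theorem 10], even if $o(n)$ indices may be modified or another polarizing kernel is used. A more capable pair, by contrast, may have no non-deterministic input distribution at which the sets are essentially nested. Schemes that rely on [1, Corollary 9] therefore need an additional alignment step in general, such as the chaining of [15].

Our lower bounds on the fraction of misaligned indices are positive but can be extremely small, because Proposition 5 follows a single branch of the polarization tree. We do not know how large this fraction can be under the hypotheses of [1, Theorem 7].

For prime $q\ge3$, we have located the order defined by polar codes but have not described it. A sufficient condition is that $\widetilde{\mathsf W}_P\succeq\widetilde{\mathsf V}_P$ for all $P$, and Proposition 12 gives necessary conditions. Finding the exact condition remains open.

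## References

[1] D. Sutter and J. M. Renes, "Universal polar codes for more capable and less noisy channels and sources," arXiv:1312.5990 (2013).

[2] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," IEEE Trans. Inf. Theory **55**, 3051–3073 (2009).

[3] E. Şaşoğlu and L. Wang, "Universal polarization," arXiv:1307.7495 (2013).

[4] M. Alsan, "A novel partial order for the information sets of polar codes over B-DMCs," Proc. IEEE ISIT (2014).

[5] S. H. Hassani, S. B. Korada and R. Urbanke, "The compound capacity of polar codes," Proc. 47th Allerton Conference, 16–21 (2009).

[6] J. M. Renes, D. Sutter and S. H. Hassani, "Alignment of polarized sets," arXiv:1411.7925 (2014).

[7] M. van Dijk, "On a special class of broadcast channels with confidential messages," IEEE Trans. Inf. Theory **43**, 712–714 (1997).

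[8] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," IEEE Trans. Inf. Theory **64**, 5704–5725 (2018).

[9] S. Kumar, A. J. Young, N. Macris and H. D. Pfister, "Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels," IEEE Trans. Inf. Theory **60** (2014).

[10] J. Honda and H. Yamamoto, "Polar coding without alphabet extension for asymmetric models," IEEE Trans. Inf. Theory **59** (2013).

[11] E. Arıkan and E. Telatar, "On the rate of channel polarization," Proc. IEEE ISIT (2009).

[12] E. Arıkan, "Source polarization," Proc. IEEE ISIT, 899–903 (2010).

[13] S. B. Korada, E. Şaşoğlu and R. Urbanke, "Polar codes: Characterization of exponent, bounds, and constructions," IEEE Trans. Inf. Theory **56** (2010).

[14] E. Şaşoğlu, E. Telatar and E. Arıkan, "Polarization for arbitrary discrete memoryless channels," Proc. IEEE Information Theory Workshop (2009).

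[15] S. H. Hassani and R. Urbanke, "Universal polar codes," arXiv:1307.7223 (2013).
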